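# RIP thresholds for simultaneous orthogonal matching pursuit with different measurement matrices and extra iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $L$ jointly $K$-sparse vectors measured without noise through $L$ different matrices. Li, Ma and Fu proved that simultaneous orthogonal matching pursuit (SOMP), with the $\ell_1$ selection rule, recovers them in $K$ iterations if every matrix has restricted isometry constant $\delta_{K+1}<1/\sqrt{LK+1}$. We study the worst-case threshold on $\delta_{K+t+1}$ for recovery within $K+t$ iterations, $t\ge0$. Put $W=K\min\{K,L\}$. For $L\ge3$ and $t+1\le2^{-36}W$, the threshold equals $\sqrt{(t+1)/W}\,/\ln(2+\min\{t,K/L\})$ up to absolute constant factors. For $L\ge K$ and $t+1=o(K^2)$, it equals $(1+o(1))\sqrt{t+1}/K$, however large $L$ is.

**Keywords:** Compressed sensing; Simultaneous orthogonal matching pursuit; Multiple measurement vectors; Restricted isometry property

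## 1. Introduction

In the multiple measurement vectors problem, several unknown vectors have their nonzero entries in one small set of positions. Applications include neuromagnetic imaging and array processing [2]. We consider the noiseless model

$$y_\ell=A_\ell x_\ell,\qquad \ell=1,\dots,L,\tag{1}$$

where $A_\ell\in\mathbb R^{m\times n}$ and the joint support $\Gamma=\bigcup_\ell\operatorname{supp}(x_\ell)$ has $K$ elements. Guarantees are usually stated through the restricted isometry property (RIP) [3]. The restricted isometry constant (RIC) $\delta_s(A)$ is the least $\delta$ such that

$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\quad\text{for all $s$-sparse }v.$$

Most work assumes a common matrix. Tropp et al. [4] proposed SOMP, and Determe et al. [5] proved that $\delta_{K+1}<1/(\sqrt K+1)$ suffices for it. Another bound of order $1/\sqrt K$ for SOMP is reported in [6]. For $L=1$, Mo [7] obtained the sharp bound $1/\sqrt{K+1}$. Still for $L=1$, Zhang [8] showed that a constant RIC suffices when $O(K)$ iterations are allowed; see also [9,10].

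Different matrices were studied by Heckel and Bölcskei [11] with an $\ell_2$ selection rule. That algorithm is a case of block orthogonal matching pursuit, for which $1/\sqrt{K+1}$ is again sharp [12]. For the $\ell_1$ rule, Xu et al. [13] gave a perturbation analysis. The closest earlier result is that of Li, Ma and Fu [1], who proved recovery in $K$ iterations under

$$\max_\ell\delta_{K+1}(A_\ell)<\frac1{\sqrt{LK+1}}.\tag{2}$$

Their counterexample has $\delta_{K+1}\ge1/\sqrt{K+1}$. This leaves open both the true dependence on $L$ and the effect of further iterations.

We address the two questions together. Let $\delta^*(K,L,t)$ be the threshold on $\max_\ell\delta_{K+t+1}(A_\ell)$ for recovery within $K+t$ iterations, and let $W=K\min\{K,L\}$. We prove

$$\delta^*(K,L,t)\asymp\frac{\sqrt{(t+1)/W}}{\ln(2+\min\{t,K/L\})}\qquad\text{if }L\ge3,\ t+1\le2^{-36}W,\tag{3}$$

$$\delta^*(K,L,t)=(1+o(1))\frac{\sqrt{t+1}}K\qquad\text{if }L\ge K,\ \frac{t+1}{K^2}\to0.\tag{4}$$

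The sufficiency half of (3) holds for all $L\ge1$ and $t+1\le W$. Already at $t=0$, (4) relaxes (2) by a factor asymptotic to $\sqrt{L/K}$.

Section 2 states the algorithm, and Section 3 gives the results. Section 4 concludes. The proofs are collected in Section 5.

*Notation.* A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. The $e_i$ are the coordinate vectors, and $\mathbf 1_S$ is the indicator vector of $S$. The matrix $A_{\ell,S}$ consists of the columns of $A_\ell$ indexed by $S$. The orthogonal projector onto their span is $P_{\ell,S}$, and $P^\perp_{\ell,S}=I-P_{\ell,S}$. We drop $\ell$ when only one matrix is involved. The symbol $\asymp$ means equality up to absolute constant factors.

## 2. Problem formulation

**Algorithm 1 (SOMP, as in [1,13]).** Set $r_\ell^0=y_\ell$ and $\Lambda^0=\emptyset$. For $k=1,2,\dots$, until all residuals vanish:

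- *Match:* $z_\ell^k=A_\ell'r_\ell^{k-1}$ for every $\ell$.
- *Identify:* choose any $i^k$ maximizing the *score* $\sum_\ell|z^k_\ell(i)|$.
- *Merge:* $\Lambda^k=\Lambda^{k-1}\cup\{i^k\}$.
- *Update:* let $x_\ell^k$ minimize $\|y_\ell-A_\ell u\|$ over $u$ supported in $\Lambda^k$, and put $r_\ell^k=P^\perp_{\ell,\Lambda^k}y_\ell$.

An index is *correct* if it lies in $\Gamma$, and *wrong* otherwise. SOMP *succeeds within $K+t$ iterations* if, however ties are broken, $x_\ell^k=x_\ell$ for all $\ell$ at some $k\le K+t$. The nonzero entries of the output then give $\Gamma$ exactly.

We define $\delta^*(K,L,t)$ as the supremum of those $\delta\in[0,1)$ for which $\max_\ell\delta_{K+t+1}(A_\ell)\le\delta$ implies success within $K+t$ iterations, for all instances of (1) in all dimensions.

Suppose these RICs are below $1$, at most $t$ wrong indices have been selected, and $\Gamma\not\subseteq\Lambda^{k-1}$. Then some residual is nonzero. Since $\|r_\ell^{k-1}\|^2=\langle z_\ell^k,x_\ell\rangle$, the largest score is positive. Selected indices have score zero, so $i^k$ is new. If $\Gamma$ is completed with at most $t$ wrong selections, least squares returns every $x_\ell$. Failure therefore means that $t+1$ wrong indices are selected while part of $\Gamma$ is still missing.

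Throughout, we write

$$T=t+1,\qquad \lambda=2+\big\lceil\log_2\min\{T,\lceil K/L\rceil\}\big\rceil,\qquad C=\max_{k_1+\dots+k_L=K}\sum_\ell\sqrt{k_\ell},$$

where the $k_\ell$ are nonnegative integers. Cauchy–Schwarz and a balanced partition give $\sqrt{W/2}\le C\le\sqrt W$. Also $C=K$ when $L\ge K$. For $0<\delta<1$ we put

$$a=1-\delta,\quad b=1+\delta,\quad D=a^{-1/2}-b^{-1/2},\quad \gamma=\sqrt b\,D=\sqrt{b/a}-1.$$

Then $\gamma\ge\delta$. For $\delta\le1/2$ we also have $\gamma\le1.47\delta$ and $\gamma=\delta+O(\delta^2)$.

## 3. RIP analysis of SOMP

### 3.1. Preliminary

In the first two lemmas, $\Xi$ is an index set such that $G=A_\Xi'A_\Xi$ has its spectrum in $[a,b]$. Lemma 1 is a form of Wielandt's inequality. Such angle bounds were applied to greedy recovery in [14].

**Lemma 1.** *Let $S,S_1,S_2\subseteq\Xi$ be disjoint. If $v_j$ lies in the column space of $P_S^\perp A_{S_j}$ for $j=1,2$, then $|\langle v_1,v_2\rangle|\le\delta\|v_1\|\|v_2\|$.*

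For $f$ supported in $U\subseteq\Xi$, define $\phi_U(f)=A_U(A_U'A_U)^{-1}f_U$. This is the vector in the span of $A_U$ whose correlations with those columns are given by $f$.

**Lemma 2.** *If $U,V\subseteq\Xi$ both contain the support of $f$, then $\|\phi_U(f)-\phi_V(f)\|\le D\|f\|$.*

Now assume $\max_\ell\delta_{K+T}(A_\ell)\le\delta$, and consider a failing run, stopped at its $T$th wrong selection. Append the missing elements of $\Gamma$ in any order. This gives a list $i^1,\dots,i^{K+T}$. We write $\Lambda^k$ for its first $k$ elements and put

$$\Xi=\Lambda^{K+T},\qquad F=\{k:i^k\notin\Gamma\}.$$

Apply Gram–Schmidt to the columns of $A_\ell$ in this order, obtaining orthonormal vectors $q_{\ell,k}$. Let $Q_\ell$ be the orthogonal projector onto the span of $\{q_{\ell,k}:k\in F\}$.

**Lemma 3.** *If $f$ is supported in $U\subseteq\Gamma$, then*

$$\|Q_\ell\phi_{\ell,U}(f)\|\le D\min\Big\{\|f\|_1,\ \lambda\big(\|f\|+\sqrt{L/K}\,\|f\|_1\big)\Big\}.$$

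For $0\le s\le K$, let $U_s$ consist of the first $K-s$ correct indices in the list. Define

$$u_{\ell,s}=P^\perp_{\ell,U_s}y_\ell,\qquad N_s=\sum_\ell\|u_{\ell,s}\|,\qquad \Psi_s=\sum_\ell\|Q_\ell u_{\ell,s}\|.$$

Thus $\Psi_s\le N_s$ and $N_0=0$. For $k\in F$, let $M_k>0$ be the score of $i^k$, and let $s_k=|\Gamma\setminus\Lambda^{k-1}|\ge1$. Put $\omega(x)=\min\{x,\sqrt{Lx}\}$.

**Lemma 4.** *For every $s$,*

$$\sum_{k\in F:\ s_k\le s}M_k^2\le b\,\Psi_s^2.\tag{5}$$

*If $k\in F$, $s=s_k$ and $0\le d\le s$, then*

$$(1-\delta^2)N_s\le N_{s-d}+a^{-1/2}M_k\,\omega(d),\tag{6}$$

$$\Psi_s\le\Psi_{s-d}+DM_k\min\{d,2\lambda\omega(d)\}+\delta^2N_s.\tag{7}$$

The lemmas are proved in Sections 5.1–5.3.

### 3.2. A sufficient condition

**Theorem 1.** *Let $K,L\ge1$, $t\ge0$ and $0<\delta\le1/2$. Suppose that $\delta_{K+t+1}(A_\ell)\le\delta$ for every $\ell$, and that*

$$\sqrt{t+1}>\min\Big\{6\lambda\gamma\sqrt W,\ \ (1+2\sqrt\delta)^2\gamma K,\ \ 6\sqrt W\Big\}.\tag{8}$$

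*Then SOMP succeeds within $K+t$ iterations on (1).*

**Remark 1.** The middle term of (8) does not involve $L$. For $K=100$ and every $L$, it gives recovery in $100$ iterations if $\delta_{101}\le0.007$, and within $199$ iterations if $\delta_{200}\le0.045$. The bound in (2) is about $0.0032$ at $L=1000$, and it tends to zero as $L$ grows.

### 3.3. Counterexamples and the threshold

**Theorem 2.** *In each of the following cases there is an instance of (1), with RICs of all orders at most $\delta$, on which SOMP does not succeed within $K+t$ iterations.*

*(i) $0<\delta<1$ and $t+1<\gamma^2C^2-\gamma$.*

*(ii) $L\ge3$, $p_0:=\min\{t+1,K/L\}\ge2^{21}$, $t+1\le2^{-36}LK$, and*

$$\delta=\frac{1000}{\ln p_0}\sqrt{\frac{t+1}{LK}}.$$

The matrices constructed have full column rank. To obtain examples with $m<n$, replace $A_\ell$ by $\operatorname{diag}(A_\ell,B)$, where $B$ is sufficiently wide and $\delta_{K+t+1}(B)\le\delta$. This preserves the run and the bound on $\delta_{K+t+1}$.

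The two theorems combine to give (3) and (4).

**Theorem 3.** *Let $\rho=\sqrt{(t+1)/W}\le1$.*

*(i) For every $L$, we have $\rho/(9\lambda)\le\delta^*(K,L,t)\le3\rho$.*

*(ii) If $L\ge3$ and $t+1\le2^{-36}W$, then $\rho/(9\lambda)\le\delta^*(K,L,t)\le2000\rho/\lambda$.*

*(iii) If $L\ge K$, then $\delta^*(K,L,t)=\rho\,(1+O(\sqrt\rho))$, with an absolute implied constant.*

**Remark 2.** Fix $L\ge3$ and $0<\varepsilon\le2^{-37}$. By (ii), the threshold for $\lfloor(1+\varepsilon)K\rfloor$ iterations decays like $1/\ln K$. Hence no positive RIC bound independent of $K$ guarantees recovery in that many iterations. In contrast, Theorem 1 gives $\delta^*\ge1/2$ once $t\ge36W$. Some restriction on $t/W$ is therefore necessary in (3). The numerical constants have not been optimized.

For $t=0$ and $L\le K$, condition (2) has a better constant than (8). For completeness we record the exact value at this endpoint. It is at least the bound in (2), because $C^2\le LK$. The theorems above do not use it.

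**Proposition 1.** $\delta^*(K,L,0)=1/\sqrt{C^2+1}$.

## 4. Conclusion

For noiseless SOMP with different matrices, we determined the order of the RIC threshold for $K+t$ iterations when $L\ge3$ and $t+1\le2^{-36}W$. We also determined its leading constant when $L\ge K$ and $t+1=o(K^2)$. A logarithmic gap remains in our bounds when $L\le2$, and when $L\ll K$ and $2^{-36}W<t+1\le36W$. Noisy measurements are not treated.

## 5. Proofs

### 5.1. Proofs of Lemmas 1 and 2

The Gram matrix of $P_S^\perp A_{\Xi\setminus S}$ is a Schur complement of $G$, that is, the inverse of a principal submatrix of $G^{-1}$. Its spectrum therefore lies in $[a,b]$.

Take $v_1,v_2$ of unit norm. Their coefficient vectors have disjoint supports, so the coefficient vectors of $v_1+v_2$ and $v_1-v_2$ have equal norms. With $c=|\langle v_1,v_2\rangle|$, this gives $(2+2c)/(2-2c)\le b/a$. Hence $c\le\delta$, which proves Lemma 1.

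For Lemma 2, note that $\phi_U(f)=P_U\phi_\Xi(f)$ and $P_UAf=Af$. The same holds for $V$, so

$$\phi_U(f)-\phi_V(f)=(P_U-P_V)\big(\phi_\Xi(f)-Af/\sqrt{ab}\big).$$

A difference of two orthogonal projectors has norm at most $1$. The vector in the last parentheses has norm $\|(G^{-1/2}-G^{1/2}/\sqrt{ab})f_\Xi\|$. On $[a,b]$, the function $x^{-1/2}-\sqrt{x/(ab)}$ decreases from $D$ to $-D$. The claim follows. ∎

### 5.2. Proof of Lemma 3

Suppose $f$ is supported on one correct index $i^k$. Then $\phi_{\Lambda^k}(f)$ is a multiple of $q_k$, which $Q$ annihilates. Lemma 2 gives $\|Q\phi_U(f)\|\le D\|f\|$. The bound $D\|f\|_1$ for general $f$ follows by linearity.

For the second bound we use the classical bisection argument for triangular truncation (cf. [15]). For $F'\subseteq F$, let $Q_{F'}$ project onto the span of $\{q_k:k\in F'\}$. We claim that

$$\|Q_{F'}\phi_U(f)\|\le(j+2)D\|f\|\quad\text{if }\min\{|F'|,|\operatorname{supp}f|\}\le2^j.\tag{9}$$

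Cut the list after position $k$. Write $f=f_1+f_2$ and $Q_{F'}=Q_1+Q_2$ for the parts before and after the cut. The vector $\phi_{\Lambda^k}(f_1)$ lies in the span of $A_{\Lambda^k}$, while $\phi_\Xi(f_2)$ is orthogonal to that span. Thus $Q_2\phi_{\Lambda^k}(f_1)=0$ and $Q_1\phi_\Xi(f_2)=0$. By Lemma 2,

$$\|Q_2\phi_U(f_1)\|\le D\|f_1\|,\qquad\|Q_1\phi_U(f_2)\|\le D\|f_2\|.\tag{10}$$

Let $j=0$. A one-point support was treated above. If $F'=\{k\}$, the cuts after $k-1$ and after $k$ split $f$ in the same way, because $i^k\notin\Gamma$. Applying (10) to both cuts gives the bound $D(\|f_1\|+\|f_2\|)\le2D\|f\|$.

Let $j\ge1$. Choose a cut that divides the smaller of the two sets in (9) into parts of size at most $2^{j-1}$. The ranges of $Q_1$ and $Q_2$ are orthogonal, so induction and (10) give, respectively,

$$\|Q_1\phi_U(f_1)+Q_2\phi_U(f_2)\|\le(j+1)D\|f\|,\qquad \|Q_2\phi_U(f_1)+Q_1\phi_U(f_2)\|\le D\|f\|.$$

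Adding these proves (9).

Put $p=\lceil K/L\rceil$. If $T\le p$, then (9) gives the bound $\lambda D\|f\|$ directly. Otherwise, sort the entries of $f$ by decreasing magnitude and split them into blocks of size $p$. Each block after the first has Euclidean norm at most $p^{-1/2}$ times the $\ell_1$ norm of its predecessor. The norms of the blocks thus sum to at most $\|f\|+\|f\|_1/\sqrt p$. Apply (9) to each block. ∎

### 5.3. Proof of Lemma 4

If $k\in F$ and $s_k\le s$, then $U_s\subseteq\Lambda^{k-1}$. Hence

$$|z_\ell^k(i^k)|=\|P^\perp_{\ell,\Lambda^{k-1}}A_\ell e_{i^k}\|\,|\langle q_{\ell,k},y_\ell\rangle|\le\sqrt b\,|\langle q_{\ell,k},u_{\ell,s}\rangle|.$$

Sum over $\ell$ and take the Euclidean norm over these $k$. The triangle inequality gives (5).

Now let $s=s_k$, so that $\Lambda^{k-1}\cap\Gamma=U_s$. Put $U=U_{s-d}$. Let $f_\ell$ equal $z^k_\ell$ on the $d$ indices of $U\setminus U_s$, and zero elsewhere. No score at iteration $k$ exceeds $M_k$, so

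$$\sum_\ell\|f_\ell\|_1\le dM_k,\qquad\sum_\ell\|f_\ell\|^2\le dM_k^2,\qquad\sum_\ell\|f_\ell\|\le\omega(d)M_k.\tag{11}$$

The third inequality follows from the first two.

Fix $\ell$ and omit it. Write $u_s=r^{k-1}+v$, where $v=P_{\Lambda^{k-1}}u_s$. Since $z^k$ vanishes on $U_s$,

$$u_s-u_{s-d}=P_Uu_s=\phi_U(f)+P_Uv.\tag{12}$$

Let $V_1$ and $V_2$ be the column spaces of $P^\perp_{U_s}A_{\Gamma\setminus U_s}$ and $P^\perp_{U_s}A_{\Lambda^{k-1}\setminus U_s}$. Then $u_s\in V_1$, the vector $v$ is the projection of $u_s$ onto $V_2$, and $P_\Gamma v$ is the projection of $v$ onto $V_1$. Two applications of Lemma 1 give

$$\|P_Uv\|\le\|P_\Gamma v\|\le\delta\|v\|\le\delta^2\|u_s\|.$$

Take norms in (12), use $\|\phi_U(f)\|\le a^{-1/2}\|f\|$, and sum over $\ell$. By (11), this gives (6).

For (7), apply $Q_\ell$ to (12) before taking norms. By Lemma 3, (11) and $d\le K$,

$$\sum_\ell\|Q_\ell\phi_{\ell,U}(f_\ell)\|\le DM_k\min\{d,2\lambda\sqrt{Ld}\}=DM_k\min\{d,2\lambda\omega(d)\}.\qquad∎$$

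### 5.4. Proof of Theorem 1

Suppose SOMP fails. We show that $\sqrt T$ is at most each of the three terms in (8). As in [8], we follow the unrecovered part of the signal across scales. Here the scales are those of the winning scores.

For $\tau\in\mathbb R$, let

$$\sigma(\tau)=\max\{s_k:k\in F,\ M_k\le \mathrm e^\tau\},\qquad\max\emptyset=0.$$

Put $\psi(\tau)=\mathrm e^{-\tau}\Psi_{\sigma(\tau)}$ and $\chi(\tau)=\mathrm e^{-\tau}N_{\sigma(\tau)}$. Both functions vanish near $-\infty$ and belong to $L^2(\mathbb R)$, whose norm we also denote by $\|\cdot\|$. By (5),

$$T=\sum_{k\in F}M_k^2\int_{\ln M_k}^\infty2\mathrm e^{-2\tau}\,d\tau\le2b\|\psi\|^2.\tag{13}$$

For $h>0$, put $\Delta(\tau)=\sigma(\tau)-\sigma(\tau-h)$. The function $\sigma$ is nondecreasing and takes values in $\{0,\dots,K\}$. So $\Delta$ is a sum of at most $K$ indicators of intervals of length $h$. Since $\omega(\Delta)^2\le\min\{K,L\}\Delta$, we get $\|\omega(\Delta)\|^2\le hW$.

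Apply (6) and (7) to an index $k$ attaining $\sigma(\tau)$, with $d=\Delta(\tau)$. This gives

$$(1-\delta^2)\chi(\tau)\le \mathrm e^{-h}\chi(\tau-h)+a^{-1/2}\omega(\Delta(\tau)),\tag{14}$$

$$\psi(\tau)\le \mathrm e^{-h}\psi(\tau-h)+D\min\{\Delta(\tau),2\lambda\omega(\Delta(\tau))\}+\delta^2\chi(\tau).\tag{15}$$

Both inequalities are trivial when $\sigma(\tau)=0$.

*Third term.* Take norms in (14) with $h=2$. Since $1-\delta^2-\mathrm e^{-2}>0.61$,

$$\sqrt{2b}\,\|\chi\|\le3.28\sqrt{bW/a}\le6\sqrt W.$$

As $\psi\le\chi$, (13) gives $\sqrt T\le6\sqrt W$. Moreover, $\delta\sqrt{b/a}=\gamma(b+\sqrt{ab})/2\le1.21\gamma$, so

$$\sqrt{2b}\,\delta^2\|\chi\|\le4\delta\gamma\sqrt W.\tag{16}$$

*First term.* Take norms in (15) with $h=2$. By (13), (16), $\delta\le1/2$ and $\lambda\ge2$,

$$\sqrt T\le\frac{(4\lambda+4\delta)\gamma\sqrt W}{1-\mathrm e^{-2}}\le6\lambda\gamma\sqrt W.$$

*Second term.* Iterating (15) for a general $h$ gives

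$$\psi(\tau)\le D\sum_{j\ge0}\mathrm e^{-jh}\Delta(\tau-jh)+\delta^2\sum_{j\ge0}\mathrm e^{-jh}\chi(\tau-jh).$$

The first series is a sum of at most $K$ translates of the function $\sum_{j\ge0}\mathrm e^{-jh}\mathbf 1_{[jh,(j+1)h)}$. That function has squared norm $h/(1-\mathrm e^{-2h})\le(1+h)^2/2$. The second series has norm at most $\|\chi\|/(1-\mathrm e^{-h})\le(1+1/h)\|\chi\|$. Using (13), (16) and $W\le K^2$, we obtain

$$\sqrt T\le\gamma K\big(1+h+4\delta(1+1/h)\big).$$

The choice $h=2\sqrt\delta$ gives $\sqrt T\le(1+2\sqrt\delta)^2\gamma K$. Together, the three bounds contradict (8). ∎

### 5.5. Proof of Theorem 2(i)

Let $n=K+T$. Partition $\Gamma=\{1,\dots,K\}$ into sets $\Gamma_\ell$ whose sizes $k_\ell$ attain $C$. Put $x_\ell=\mathbf 1_{\Gamma_\ell}$, and take $A_\ell=I$ if $k_\ell=0$. Define

$$\sigma_0=1+\gamma,\qquad\alpha=\sqrt{\gamma\sigma_0},\qquad d=\frac{\gamma}{T\sigma_0},\qquad\frac1{\sigma_j}=\frac1{\sigma_0}+jd\quad(1\le j\le T).$$

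Then $\sigma_T=1$, and the numbers $w_j=\sqrt{\sigma_{j-1}-\sigma_j}=\sqrt{d\sigma_{j-1}\sigma_j}$ decrease strictly. For $k_\ell>0$, set

$$v_\ell=\frac{\alpha}{\sqrt{k_\ell}}\mathbf 1_{\Gamma_\ell}+\sum_{j=1}^Tw_je_{K+j},\qquad A_\ell=\sqrt b\,(I+v_\ell v_\ell')^{-1/2}.$$

Since $1+\|v_\ell\|^2=(1+\gamma)^2=b/a$, the eigenvalues of $A_\ell'A_\ell$ are $a$ and $b$.

Suppose that the indices selected so far are $K+1,\dots,K+j-1$. Let $\tilde v_\ell$ be $v_\ell$ with those entries removed. On the unselected indices, $z_\ell^j$ is obtained by applying to $x_\ell$ the Schur complement

$$b(I+\tilde v_\ell\tilde v_\ell')^{-1}=b\Big(I-\frac{\tilde v_\ell\tilde v_\ell'}{\alpha^2+\sigma_{j-1}}\Big).$$

Up to the common factor $b/(\alpha^2+\sigma_{j-1})$, every correct index has score $\sigma_{j-1}$, and the index $K+i$ with $i\ge j$ has score $C\alpha w_i$. The hypothesis gives

$$C^2\alpha^2d=\frac{C^2\gamma^2}T>1+\frac\gamma T\ge1+d\sigma_{j-1}=\frac{\sigma_{j-1}}{\sigma_j}.$$

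Hence $C\alpha w_j>\sigma_{j-1}$, and SOMP selects $K+j$. By induction, its first $T$ selections are wrong. ∎

### 5.6. Proof of Theorem 2(ii)

This example interleaves correct and wrong selections. It uses a nearly unitary triangular matrix that accumulates a logarithmically large phase. The same effect underlies the Hilbert-matrix example for triangular truncation [15].

**Step 1: parameters.** Let $p$ be the largest even integer not exceeding $p_0$. Put

$$L'=L-1,\qquad q=\Big\lfloor\frac K{pL'}\Big\rfloor,\qquad q'=\Big\lceil\frac{2T}p\Big\rceil,\qquad\nu=L'\sqrt{\frac q{2q'}},\qquad\varphi=\frac{50}\nu,\qquad w=2^{20}.$$

Then $p\ge p_0/2\ge w$, $q\ge K/(2pL')$ and $q'\le3T/p$. It follows that $\nu^2\ge LK/(18T)$ and $\varphi\le2^{-10}$.

Let $H(d)=\sum_{j=1}^d\arctan(\epsilon/j)$, with $\epsilon>0$ chosen so that $H(p)=\varphi$. Then $\epsilon<10^{-3}$, and $H(d)\ge0.99\epsilon\ln d$ for $d\ge1$. Consequently

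$$\varphi\ge H(w)\ge13.7\epsilon,\qquad4\epsilon\le\frac{203}{\nu\ln p}\le\delta.\tag{17}$$

Let $g(\vartheta)=\cos\vartheta+|\sin\vartheta|/\sqrt2$. This even function is increasing and $1$-Lipschitz on $[0,\varphi]$. Put

$$\mu=\nu(\sin\varphi-7\epsilon)-g(\varphi).\tag{18}$$

By (17) and $\nu\varphi=50$, we have $\mu>18$. Clearly $\nu>10$.

It suffices to build an example with $K'=pqL'\le K$ correct indices and at least $T$ wrong selections. We can then add $K-K'$ coordinates on which every matrix is the identity and $x_1$ is very large. These are selected first and affect no other score.

**Step 2: a complex triangular matrix.** Write $(1-u)^{-\mathrm i\epsilon}=\sum_{d\ge0}c_du^d$ for $|u|<1$. Let $R\in\mathbb C^{p\times p}$ be upper triangular, with $R_{rs}=c_{s-r}$ for $s\ge r$. Its inverse is the corresponding matrix for $(1-u)^{\mathrm i\epsilon}=\sum_d\bar c_du^d$.

Both functions have modulus at most $\mathrm e^{\pi\epsilon/2}$ in the unit disc. The norm of a triangular Toeplitz matrix is at most the supremum of the modulus of its symbol. Therefore

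$$\|R^*R-I\|\le \mathrm e^{\pi\epsilon}-1\le3.2\epsilon.\tag{19}$$

The same bound holds for every trailing principal submatrix of $R$.

Expanding $(1-u)^{\mathrm i\epsilon-1}$ gives

$$\beta_d:=\sum_{j=0}^d\bar c_j=\prod_{j=1}^d\Big(1-\frac{\mathrm i\epsilon}j\Big)=|\beta_d|\,\mathrm e^{-\mathrm iH(d)},\qquad1\le|\beta_d|\le1+\epsilon^2.$$

It follows that

$$(R^{-1}\mathbf 1)_s=\beta_{p-s},\qquad(R^*\mathbf 1_{\{k,\dots,p\}})_s=\beta_{s-k}\quad(s\ge k).\tag{20}$$

**Step 3: the instance.** Divide the coordinates into blocks $B_1,\dots,B_p$. Block $B_s$ consists of $L'$ sets $\Gamma_{\ell,s}$ of $q$ correct indices each, and a set $\Theta_s$ of $q'$ wrong indices. Number the correct indices $1,\dots,K'$ in block order.

For $\ell\le L'$, with $\ell+1$ read cyclically in $\{1,\dots,L'\}$, put

$$\xi_{\ell,s}=\frac{\mathbf 1_{\Gamma_{\ell,s}}}{\sqrt q},\qquad\eta_{\ell,s}=\frac1{\sqrt2}\Big(\xi_{\ell+1,s}+\frac{\mathbf 1_{\Theta_s}}{\sqrt{q'}}\Big).$$

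For fixed $\ell$ these vectors are orthonormal, because $L'\ge2$. Regard $\mathbb C^p$ as a real Euclidean space, and define a real-linear isometry $E_\ell$ by

$$E_\ell\big(\mathrm e^{-\mathrm iH(p-s)}e_s\big)=\xi_{\ell,s},\qquad E_\ell\big(\mathrm i\,\mathrm e^{-\mathrm iH(p-s)}e_s\big)=\eta_{\ell,s}.$$

Set

$$A_\ell=I+E_\ell(R-I)E_\ell',\qquad x_\ell=\sqrt q\sum_s|\beta_{p-s}|\,\xi_{\ell,s}.$$

By (20), $y_\ell=\sqrt q\,E_\ell\mathbf 1$.

The last matrix enforces the order of the correct selections. Let $A_Le_i=e_i-\epsilon e_{i-1}$ for $2\le i\le K'$, and $A_Le_i=e_i$ otherwise. Put $y_L=\mu\mathbf 1_\Gamma$. Then $x_L=A_L^{-1}y_L$ is supported in $\Gamma$.

Every Gram matrix is within $4\epsilon\le\delta$ of the identity. Finally, delete from every matrix the columns in $\Theta_s$ for $s>p/2$. This does not increase any RIC. We compute below with the full matrices and exclude the deleted indices from selection.

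**Step 4: the scores.** For $1\le k\le p/2$, say that the run is in *stage $k$* if both of the following hold:

- The selected correct indices form an initial segment of $1,\dots,K'$.
- The selected set is $B_1\cup\dots\cup B_{k-1}\cup J$, where $J\subseteq B_k\cup\bigcup_{k<s\le k+w}\Theta_s$ and $B_k\not\subseteq J$.

For $s\ge k$, put $\vartheta_s=H(p-s)-H(s-k)$. Since $H$ is increasing and $k\le p/2$,

$$|\vartheta_s|\le\vartheta_k,\qquad\varphi-\epsilon\le\vartheta_k\le\varphi.\tag{21}$$

Fix $\ell\le L'$. The matrix $A_\ell$ is block upper triangular with identity diagonal blocks. Projecting out its first $k-1$ blocks of columns is therefore the coordinate projection $P_0$ onto $B_k\cup\dots\cup B_p$. If $J=\emptyset$, (20) shows that the correlation vector divided by $\sqrt q$ is

$$z=\sum_{s\ge k}|\beta_{s-k}|\big(\cos\vartheta_s\,\xi_{\ell,s}+\sin\vartheta_s\,\eta_{\ell,s}\big).$$

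For general $J$, let $S=A_\ell'P_0A_\ell$. The normalized correlation vector becomes $z-Sv$, where $v$ is supported in $J$ and $v_J=S_{JJ}^{-1}z_J$. Outside $J$ it agrees with $z-(S-P_0)v$.

The range of $S-P_0$ lies in the range of $E_\ell$. By (19) for the trailing submatrix, $\|S-P_0\|\le3.2\epsilon$. Also $\|z_J\|^2\le1+w\varphi^2\le2$. Hence

$$\|(S-P_0)v\|\le\frac{3.2\sqrt2\,\epsilon}{1-3.2\epsilon}\le4.6\epsilon.$$

On the unselected indices, the normalized correlation vector thus agrees with a combination of the $\xi_{\ell,s}$ and $\eta_{\ell,s}$. Its coefficients are within $5\epsilon$ of $\cos\vartheta_s$ and $\sin\vartheta_s$, respectively.

The residual of $y_L$ is $\mu$ times the indicator of the unselected correct indices. It contributes $\mu$ to the score of the first of them, $\mu(1-\epsilon)$ to the others, and $0$ to wrong indices. A correct index in $\Gamma_{\ell,s}$ receives further contributions only through $\xi_{\ell,s}$ and $\eta_{\ell-1,s}$. The scores of the unselected indices in $B_s$ are therefore as follows.

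| Index | Score | Error at most |
|---|---|---|
| First unselected correct index of $\Gamma$ | $\mu+g(\vartheta_s)$ | $9\epsilon$ |
| Any other correct index | $\mu(1-\epsilon)+g(\vartheta_s)$ | $9\epsilon$ |
| Wrong index | $\nu\lvert\sin\vartheta_s\rvert$ | $5\nu\epsilon$ |

**Step 5: the run.** Call a wrong index *distant* if it lies in $\Theta_s$ with $k+w<s\le p/2$. For such $s$ we have $0\le\vartheta_s\le\varphi-H(w)$, so $\sin\vartheta_s\le\sin\varphi-13\epsilon$ by (17). Distant indices therefore score at most $\nu(\sin\varphi-8\epsilon)$.

Suppose first that $\Theta_k$ contains an unselected index. By (21), its score is at least $\nu(\sin\varphi-6\epsilon)$. This exceeds every distant score. By (18), it also exceeds $\mu+g(\varphi)+9\epsilon$, and hence every correct score. The next selection is then a wrong index that is not distant.

Suppose instead that $\Theta_k$ is exhausted. The first unselected correct index then lies in $B_k$. By (21) and $\mu>18$, it beats all other correct indices. Its score is at least

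$$\mu+g(\varphi)-10\epsilon>\nu(\sin\varphi-8\epsilon),$$

so it also beats all distant indices. The next selection is either this index or a wrong index that is not distant.

In both cases the run stays in stage $k$ until $B_k$ is exhausted. If $k<p/2$, it then enters stage $k+1$. Since the run starts in stage $1$, it selects all of $B_1\cup\dots\cup B_{p/2}$ before any correct index of a later block. These blocks contain $pq'/2\ge T$ wrong indices. ∎

### 5.7. Proof of Theorem 3

(i) For $\delta=\rho/(9\lambda)$, we have $6\lambda\gamma\sqrt W\le(8.82/9)\sqrt T<\sqrt T$. Theorem 1 gives the lower bound.

For the upper bound, take $\delta=2\sqrt T/C\le3\rho$. We may assume $\delta<1$. The function $x^2C^2-x$ increases for $x\ge\delta$, and $\gamma\ge\delta$. Hence $\gamma^2C^2-\gamma\ge4T-\delta>T$, and Theorem 2(i) applies.

(ii) If $p_0<2^{21}$, then $\lambda\le23$ and (i) suffices. Otherwise $W=LK$ and $\lambda\le2\ln p_0$, so Theorem 2(ii) gives the upper bound.

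(iii) Here $C=K$ and $\rho=\sqrt T/K$. By (i), we may assume that $\rho$ is small. Since $(1+2\sqrt\delta)^2\gamma=\delta(1+O(\sqrt\delta))$, Theorem 1 gives $\delta^*\ge\rho(1-O(\sqrt\rho))$. For $\delta=\rho(1+\rho)$,

$$\gamma^2K^2-\gamma\ge T(1+\rho)^2-\rho(1+\rho)>T.$$

Theorem 2(i) then gives $\delta^*\le\rho(1+\rho)$. ∎

### 5.8. Proof of Proposition 1

We follow Tropp's exact recovery argument [16], using the quantity in [11, Proposition 1]. Let $\theta=\delta/\sqrt{1-\delta^2}$, and assume $\max_\ell\delta_{K+1}(A_\ell)\le\delta$.

Fix $j\notin\Gamma$. Let $c_\ell$ be the vector supported in $\Gamma$ with $A_\ell c_\ell=P_{\ell,\Gamma}A_\ell e_j$. The vector $(A_\ell'A_\ell-I)(e_j-c_\ell)$ equals $c_\ell$ on $\Gamma$. Hence $\|c_\ell\|^2\le\delta^2(1+\|c_\ell\|^2)$, that is, $\|c_\ell\|\le\theta$. Assigning each $i\in\Gamma$ to a maximizing $\ell$ and using Cauchy–Schwarz, we get

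$$\sum_{i\in\Gamma}\max_\ell|c_\ell(i)|\le\theta C.$$

While $\Lambda^{k-1}\subsetneq\Gamma$, we have $z_\ell^k(j)=\langle c_\ell,z_\ell^k\rangle$. The score of $j$ is therefore at most $\theta C$ times the largest correct score. Thus SOMP succeeds in $K$ iterations if $\theta C<1$.

For the converse we adapt the example of [7]. Take $n=K+1$, with $\Gamma_\ell$ and $x_\ell$ as in Section 5.5. For $k_\ell>0$, let $\xi_\ell=x_\ell/\sqrt{k_\ell}$. Let $H_\ell$ be the Householder reflection sending $\xi_\ell$ to $-\delta\xi_\ell+\sqrt{1-\delta^2}\,e_{K+1}$, and put $A_\ell=(I+\delta H_\ell)^{1/2}$. Take $A_\ell=I$ if $k_\ell=0$. All RICs are at most $\delta$, and

$$z_\ell^1=(1-\delta^2)\big(\mathbf 1_{\Gamma_\ell}+\theta\sqrt{k_\ell}\,e_{K+1}\big).$$

The first selection is wrong if $\theta C>1$. Finally, $\theta C=1$ exactly when $\delta=1/\sqrt{C^2+1}$. ∎

## References

[1] H. Li, Y. Ma, Y. Fu, An improved RIP-based performance guarantee for sparse signal recovery via simultaneous orthogonal matching pursuit, Signal Process. 144 (2018) 29–35.

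[2] S. Cotter, B. Rao, K. Engan, K. Kreutz-Delgado, Sparse solutions to linear inverse problems with multiple measurement vectors, IEEE Trans. Signal Process. 53 (2005) 2477–2488.

[3] E. Candès, T. Tao, Decoding by linear programming, IEEE Trans. Inf. Theory 51 (2005) 4203–4215.

[4] J. Tropp, A. Gilbert, M. Strauss, Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit, Signal Process. 86 (2006) 572–588.

[5] J.-F. Determe, J. Louveaux, L. Jacques, F. Horlin, On the exact recovery condition of simultaneous orthogonal matching pursuit, IEEE Signal Process. Lett. 23 (2016) 164–168.

[6] X. Zhang, W. Xu, Y. Tian, J. Lin, W. Xu, Improved analysis for SOMP algorithm in terms of restricted isometry property, IEICE Trans. Fundamentals (2020), doi:10.1587/transfun.2019EAL2055.

[7] Q. Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, arXiv:1501.01708.

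[8] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inf. Theory 57 (2011) 6215–6221.

[9] S. Foucart, Stability and robustness of weak orthogonal matching pursuits, in: Recent Advances in Harmonic Analysis and Applications, Springer, 2013.

[10] A. Cohen, W. Dahmen, R. DeVore, Orthogonal matching pursuit under the restricted isometry property, Constr. Approx. 45 (2017) 113–127.

[11] R. Heckel, H. Bölcskei, Joint sparsity with different measurement matrices, arXiv:1210.2272.

[12] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai, X. Tang, Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit, arXiv:1605.02894.

[13] W. Xu, Z. Li, Y. Tian, Y. Wang, J. Lin, Perturbation analysis of simultaneous orthogonal matching pursuit, Signal Process. 116 (2015) 91–100.

[14] L.-H. Chang, J.-Y. Wu, An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit, arXiv:1401.0578.

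[15] S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970) 43–68.

[16] J. Tropp, Greed is good: Algorithmic results for sparse approximation, IEEE Trans. Inf. Theory 50 (2004) 2231–2242.
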